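\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}

\title[Smooth spectrahedra and exact SDD representations]{Smooth spectrahedra and exact scaled diagonally dominant representations}
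\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Replacing the positive semidefinite cone by the cone of scaled diagonally dominant (SDD) matrices turns a semidefinite program into a second-order cone program, and usually shrinks its feasible set. We prove that for smooth data this loss can always be avoided. A full-dimensional compact spectrahedron whose pencil has constant rank on the boundary is an affine slice of an SDD cone, with no auxiliary variables. The new pencil can be taken to be an irreducible M-matrix at every feasible point, and this property characterizes the class. In dimensions two and three, the class consists exactly of the convex bodies obtained by bounding an effective resistance in a network with positive affine conductances. As a consequence, the hyperbolicity cone of every strictly hyperbolic polynomial is a slice of an SDD cone, which strengthens the recently proved generic case of the generalized Lax conjecture. An example shows that smoothness cannot be omitted. We close with an application to robust optimization.
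\end{abstract}

\subjclass[2020]{90C22; 90C23; 14P10; 15B48}
\keywords{Spectrahedra; second-order cone programming; scaled diagonal dominance; hyperbolicity cones; effective resistance}

\maketitle

\section{Introduction}\label{s1}

Consider a semidefinite programming (SDP) problem
\[
\min_{x\in\R^n}\{c\cdot x : L(x)=L_0+x_1L_1+\dots+x_nL_n\succeq0\},
\]
where the $L_i$ are real symmetric matrices. The map $L$ is called a \emph{pencil}, and the feasible set a \emph{spectrahedron}. Ahmadi and Majumdar \cite{AM} proposed to require instead that $L(x)$ be scaled diagonally dominant (SDD). The result is a second-order cone programming (SOCP) problem. Its feasible set, which we call an \emph{SDD slice}, is in general only an inner approximation of the original one.

The same spectrahedron is defined by many pencils, however. We ask whether one of them makes the approximation exact.

\subsection{Motivations}
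Chieu et al.~\cite{Chieu} obtained exact SDP relaxations for robust SOS-convex programs with spectrahedral uncertainty sets. Yang, Jiao and Lee \cite{YJL} developed an SOCP counterpart, in which the uncertainty sets are SDD slices. Their work raises the question of which spectrahedra survive this restriction.

An SDD slice is both a spectrahedron and SOCP representable, and each of these properties has been studied separately. Helton and Vinnikov \cite{HV} characterized the plane spectrahedra. The generalized Lax conjecture asserts that every hyperbolicity cone is a spectrahedron. Kummer and Netzer \cite{KN} reported a proof for strictly hyperbolic polynomials, which form the generic case, and a counterexample to the full conjecture was announced in \cite{OA}. Netzer and Sanyal \cite{NS} had shown earlier that smooth hyperbolicity cones are projections of spectrahedra.

On the SOCP side, Fawzi \cite{Fawzi} proved that the $3\times3$ semidefinite cone has no SOCP representation. Scheiderer \cite{Sch} proved that smooth hyperbolicity cones have one, and so do compact convex semi-algebraic sets with smooth, positively curved boundary. These sets are therefore \emph{projections} of SDD slices. Table~\ref{tab} shows the case that was missing.

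\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & semidefinite cone & SDD cone\\ \hline
projection of a slice & Netzer--Sanyal \cite{NS} & Scheiderer \cite{Sch}\\
slice & Kummer--Netzer \cite{KN} & Corollary~\ref{c:hyp}
\end{tabular}
\medskip
\caption{Representations of the cone of a strictly hyperbolic polynomial.}\label{tab}
\end{table}

Br\"and\'en \cite{Br} observed that every spectrahedral cone can be described by a graph Laplacian with linear edge weights. Those weights may be negative on the cone. Diagonal dominance requires control of their signs, and this is the difficulty addressed here.

\subsection{Contributions}
Call a convex body a \emph{smooth spectrahedron} if it is defined by a pencil of constant rank on its boundary. Our results are the following.
\begin{itemize}
\item Every smooth spectrahedron, in every dimension, is an SDD slice. More precisely, the smooth spectrahedra are exactly the convex bodies defined by pencils that are irreducible M-matrices at all feasible points (Theorem~\ref{t:main}).
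\item In dimensions two and three, they are exactly the convex bodies defined by one bound on an effective resistance, in a network with positive affine conductances (Theorem~\ref{t:main}).
\item The generalized Lax conjecture for strictly hyperbolic polynomials holds with the SDD cone in place of the semidefinite cone (Corollary~\ref{c:hyp}). This corollary uses \cite{KN} as an input.
\item There is an SOCP representable spectrahedron in $\R^4$ that is not an SDD slice (Example~\ref{ex:non}).
\end{itemize}

Section~\ref{s2} collects notation and known facts. Section~\ref{s3} studies the functions from which the new pencil is assembled, and Section~\ref{s4} proves the main theorem. Section~\ref{s5} contains the applications and Section~\ref{s6} concludes.

\section{Notation and preliminaries}\label{s2}

We write $S^q$ for the real symmetric $q\times q$ matrices, and $\zeta\cdot\eta=\sum_i\zeta_i\eta_i$, without conjugation, for real or complex vectors. A \emph{convex body} is a compact convex set with nonempty interior. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

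A \emph{distribution} on a compact manifold $M$ is a continuous linear functional on $C^\infty(M)$. We use the Schwartz kernel theorem and the Paley--Wiener--Schwartz theorem in their standard forms \cite[Theorems 5.2.1 and 7.3.1]{Hor}.

A matrix $A\in S^q$ is \emph{diagonally dominant} if $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. It is \emph{SDD} if $DAD$ is diagonally dominant for some positive diagonal matrix $D$, and \emph{strictly SDD} if all the inequalities can be made strict. The SDD matrices form a closed convex cone $S^q_{sdd}$ of positive semidefinite matrices. For $q\ge2$ its dual consists of the matrices whose $2\times2$ principal submatrices are positive semidefinite \cite{BCPT,AM}.

A symmetric matrix is a \emph{Z-matrix} if its off-diagonal entries are nonpositive, and an \emph{M-matrix} if it is also positive semidefinite. It is \emph{irreducible} if the graph of its nonzero off-diagonal entries is connected.

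\begin{lemma}\label{l:PF}
The least eigenvalue of an irreducible Z-matrix is simple, and it is the only eigenvalue with a positive eigenvector. Every M-matrix is SDD, and it is strictly SDD if it is positive definite.
\end{lemma}
\begin{proof}
The first statement is the Perron--Frobenius theorem. For the second, scale each irreducible block by the diagonal matrix of its positive eigenvector.
\end{proof}

\begin{lemma}\label{l:bd}
Let $K$ be closed and convex with nonempty interior. If a pencil $A$ is positive definite on $\inte K$ and singular on $\partial K$, then $K=\{x:A(x)\succeq0\}$.
\end{lemma}
\begin{proof}
By continuity $A\succeq0$ on $K$. If $A(x)\succeq0$ with $x\notin K$, then the segment from $x$ to an interior point meets $\partial K$ at a point where $A\succ0$.
\end{proof}

A real form $h$ with $h(e)>0$ is \emph{strictly hyperbolic} with respect to $e$ if $t\mapsto h(x-te)$ has only real and simple roots for all $x\notin\R e$. Its \emph{hyperbolicity cone} is the set of $x$ for which all these roots are nonnegative. The next result is needed only in Section~\ref{s5}. Its assertion on kernels is part of the proof of \cite[Theorem~1]{KN}; see Sections 1.2 and 2.1 there.

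\begin{proposition}[\cite{KN}]\label{p:KN}
Let $h$ be irreducible and strictly hyperbolic, of degree at least two and in at least three variables. Its hyperbolicity cone is pointed, and is the positive semidefinite locus of a Hermitian linear pencil that has a one-dimensional kernel at every nonzero boundary point.
\end{proposition}

\section{Smooth spectrahedra and admissible functions}\label{s3}

From now on $K\subset\R^n$ is a convex body, $n\ge2$, and $M=\partial K$. Let $\cP$ be the cone of affine functions that are strictly positive on $K$.

\begin{definition}[smooth spectrahedron]
The body $K$ is a \emph{smooth spectrahedron} if $K=\{x:L(x)\succeq0\}$ for a pencil $L$ whose rank is constant on $M$.
\end{definition}

For example, the rank is constant whenever $\det L$ has nonzero gradient along $M$.

\begin{lemma}\label{l:geo}
A smooth spectrahedron $K$ is defined by a pencil $L:\R^n\to S^d$ that is positive definite on $\inte K$ and has corank one on $M$. For $p\in M$ let $v(p)$ be a unit vector in $\ker L(p)$, and put $P(p)=v(p)v(p)^T$. Then:
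\begin{itemize}
\item[(i)] $h=\det L$ has nonzero gradient on $M$, and $M$ is a smooth hypersurface;
\item[(ii)] $P$ is the restriction of a rational map without poles on $M$, and there is a rational map $\chi$, without poles on $P(M)$, such that $\chi(P(p))=p$;
\item[(iii)] the affine functions $\tau_p(x)=v(p)^TL(x)v(p)$ satisfy $\tau_p(p)=0$ and $\tau_p(x)\ge c|x-p|^2$ for $p\in M$ and $x\in K$.
\end{itemize}
\end{lemma}
\begin{proof}
The kernel of a defining pencil at an interior point is the common kernel of its coefficients. After removing it, the pencil is positive definite on $\inte K$ and has constant corank $r\ge1$ on $M$. Let it act as a derivation on the $r$-th exterior power. The new eigenvalues are the sums of $r$ old ones with distinct indices. By Lemma~\ref{l:bd} this gives the required $L$.

For $p\in M$, the adjugate $\adj L(p)$ is a positive multiple of $P(p)$. Hence $P=\adj L/\tr\adj L$ on $M$, and the derivative of $h$ at $p$ towards an interior point is positive. Near $M$ all eigenvalues of $L$ except the least are positive, so there $\{h=0\}$ coincides with $M$. This proves (i).

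Put $L'(\xi)=\sum_i\xi_iL_i$. We claim that $\xi\mapsto L'(\xi)v(p)$ is injective. Otherwise $h$ vanishes on a line through $p$. The intersection of this line with $M$ is then open and closed in the line, contrary to compactness.

Define $\chi(Q)$ as the least squares solution $x$ of $L(x)Q=0$. By the claim, the normal equations are nonsingular for $Q\in P(M)$, which proves (ii). Finally, for $x\in K$,
\[
\|L(x)\|\,\tau_p(x)\ge|L(x)v(p)|^2=|L'(x-p)v(p)|^2\ge c|x-p|^2 .\qedhere
\]
\end{proof}

\begin{definition}[admissible function]
A function $f$ on $K$ is \emph{admissible} if
\begin{equation}\label{e:adm}
f=\ell-b^TB^{-1}b,\qquad B=\sum_k\ell_k\gamma_k\gamma_k^T,
\end{equation}
where $\ell:\R^n\to\R$ and $b:\R^n\to\R^r$ are affine, $\ell_k\in\cP$, and the finitely many constant vectors $\gamma_k$ span $\R^r$. The set of admissible functions is denoted by $\cF$.
\end{definition}

\begin{remark}
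Direct sums show that $\cF$ is a convex cone. It contains all affine functions, and all $-m^2/\ell$ with $m$ affine and $\ell\in\cP$. Its members are concave, because $f=\min_u(\ell+2b\cdot u+u^TBu)$. Formula \eqref{e:adm} is a variant of the long resolvent representations of Bessmertny\u\i\ \cite{Bes}.
\end{remark}

We first show that admissible functions are Schur complements of Z-matrices.

\begin{proposition}\label{p:net}
For every $f\in\cF$ there is a pencil
\[
A_f=\begin{pmatrix}\alpha&-\beta^T\\-\beta&W\end{pmatrix}
\]
such that on $K$ all its off-diagonal entries are negative, $W\succ0$, and $\alpha-\beta^TW^{-1}\beta=f$. Moreover, $W\omega=\delta\omega$ for a constant positive vector $\omega$ and a constant $\delta>0$.
\end{proposition}
\begin{proof}
Take $f$ as in \eqref{e:adm}, with $r\ge1$. For small $\delta>0$ we can write $B=2\delta I+B'$, where $B'=\sum_k\ell'_k\xi_k\xi_k^T$ with $\ell_k'\in\cP$ and unit vectors $\xi_k$.

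We work in $L^2$ of the unit sphere of $\R^r$, with the uniform probability measure. Let $R_k$ be composition with the reflection $z\mapsto z-2(\xi_k\cdot z)\xi_k$. Put
\[
G=\tfrac12\sum_k\ell'_k\,(I-R_k),\qquad (V_0u)(z)=\sqrt r\,u\cdot z\quad(u\in\R^r).
\]
Then $V_0$ is an isometry, $G$ is self-adjoint, $G1=0$ and $GV_0=V_0B'$.

Partition the sphere into finitely many cells of positive measure and diameter at most $\varepsilon$. Let $E$ be the orthogonal projection onto the space $\mathcal V$ of functions that are constant on cells. In the orthonormal basis of normalized indicator functions, the constant $1$ is a positive unit vector $\omega$. The pencil $G_\varepsilon=EG|_{\mathcal V}$ is a Z-matrix on $K$, and $G_\varepsilon\omega=0$.

For small $\varepsilon$, the map $V=EV_0(V_0^TEV_0)^{-1/2}$ is an isometry into $\mathcal V\cap\omega^\perp$. Its columns, as functions on the sphere, converge uniformly to those of $V_0$ as $\varepsilon\to0$. Since $E$ and the $R_k$ are contractions in the supremum norm, the columns of $\Delta=VB'-G_\varepsilon V$ tend to zero uniformly, and uniformly in $x\in K$. They are orthogonal to $\omega$, and $V^T\Delta$ is symmetric. Therefore
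\[
\Gamma=\Delta V^T+V\Delta^T-V(V^T\Delta)V^T
\]
is a symmetric pencil with $\Gamma V=\Delta$ and $\Gamma\omega=0$, whose integral kernel tends to zero uniformly. Fix $\varepsilon$ so small that $|\Gamma_{ij}|<\delta\omega_i\omega_j$ on $K$, and set
\[
W=G_\varepsilon+\Gamma+2\delta I-\delta\omega\omega^T .
\]
Its off-diagonal entries are negative on $K$, and $W\omega=\delta\omega$, $WV=VB$. By Lemma~\ref{l:PF}, $W\succ0$ on $K$.

Finally, choose a constant $t$ so large that $\beta=t\omega+Vb$ is positive on $K$. Then $\beta^TW^{-1}\beta=t^2/\delta+b^TB^{-1}b$, and we take $\alpha=\ell+t^2/\delta$.
\end{proof}

The next two results show that reciprocals of admissible functions can be concentrated near any boundary point.

\begin{lemma}\label{l:peak}
Let $K$ be a smooth spectrahedron, $p_0\in M$, and $s\ge1$ an integer. There are a neighborhood $U$ of $p_0$ in $M$ and functions $f_p\in\cF$, $p\in U$, such that $f_p(x)$ is smooth in $(p,x)\in U\times M$ and
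\begin{equation}\label{e:peak}
c|x-p|^{2s}\le f_p(x)\le C|x-p|^{2s}\qquad(p\in U,\ x\in M).
\end{equation}
For $s=1$ the $f_p$ can be taken affine.
\end{lemma}
\begin{proof}
For $s=1$ take $f_p=\tau_p$. Let $s\ge2$. By Lemma~\ref{l:geo}(iii) there are affine coordinates $(y,t)\in\R^{n-1}\times\R$, centered at $p_0$ and with $t=\tau_{p_0}$, in which $M$ is locally a graph $t=|y|^2+O(|y|^3)$ and
\[
K\subset\Pi=\{t\ge c_0|y|^2\},\qquad 0<c_0\le1 .
\]
We rescale the coordinates by $(y,t)\mapsto(Ry,R^2t)$, which preserves $\Pi$. For fixed $T$ and large $R$, the set $M\cap\{t\le T\}$ then lies on a graph $t=\varphi_R(y)$ over the ball $|y|^2\le T/c_0$. On this ball $\varphi_R\to|y|^2$ with all derivatives as $R\to\infty$.

Consider the functions $\ell=1+a\cdot y+bt$ with $|a|^2\le c_0$ and $b\ge1$. On $\Pi$ we have $\ell\ge(1+t)/2$. Hence $\ell\in\cP$, and $1/\ell$ and $(t-|y|^2)/\ell$ are bounded on $\Pi$. For small $|\theta|$, the identity
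\begin{equation}\label{e:null}
\frac{t-|y|^2+\theta}{\ell}=\frac1b-\frac1\ell\left(\Big|y+\frac a{2b}\Big|^2+\frac1b-\frac{|a|^2}{4b^2}-\theta\right)
\end{equation}
shows that its left side is admissible.

The functions $1/\ell(y,|y|^2)$ span all $(2s-1)$-jets at $y=0$. Indeed, their derivatives in $a$ at $a=0$, $b=1$ are nonzero multiples of $y^\alpha(1+|y|^2)^{-|\alpha|-1}$. Choose finitely many such functions $\ell_j$ for which these jets span, and include among them $1+t,\dots,1+(s-1)t$. Put
\[
g(t)=\frac{t^s}{\prod_{i=1}^{s-1}(1+it)},\qquad
f^\theta=g(t)+\sum_j\frac{\theta_j+\Lambda(t-|y|^2)}{\ell_j}\quad(|\theta_j|\le1).
\]
By partial fractions, $g$ is an affine function plus a linear combination of the $1/\ell_j$. So \eqref{e:null} gives a constant $\Lambda$, independent of $R$, for which all $f^\theta$ are admissible. The sum over $j$ is bounded on $\Pi$, while $g(t)\to\infty$ as $t\to\infty$. We may therefore fix $T$ such that all $f^\theta$ are at least $1$ on $\Pi\cap\{t\ge T\}$.

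On the paraboloid $t=|y|^2$ we have $f^0=g(|y|^2)$, which vanishes to order $2s$ at $0$. Because the jets span, there are $\theta(R)\to0$ such that $f^{\theta(R)}(y,\varphi_R(y))$ has zero $(2s-1)$-jet at $0$. By Taylor's formula, it differs from $g(|y|^2)$ by $o(1)|y|^{2s}$ on the ball, as $R\to\infty$. Thus for a fixed large $R$, the function $f^{\theta(R)}$ satisfies \eqref{e:peak} at $p=p_0$.

For $p$ near $p_0$, the jets of the $1/\ell_j|_M$ at $p$ still span. So there is a smooth function $\theta(p)$, equal to $\theta(R)$ at $p_0$, such that $f_p=f^{\theta(p)}$ has zero $(2s-1)$-jet along $M$ at $p$. For $U$ small enough, \eqref{e:peak} persists: near $p$ by Taylor's formula, and away from $p$ by compactness.
\end{proof}

Let $\cF_+$ be the set of admissible functions that are positive on $K$ if $n\ge4$, and let $\cF_+=\cP$ if $n\le3$.

\begin{proposition}\label{p:pos}
Let $K$ be a smooth spectrahedron and $\mu$ a real distribution on $M$. If $\mu(1)=0$ and $\mu(1/f)\le0$ for all $f\in\cF_+$, then $\mu=0$.
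\end{proposition}
\begin{proof}
Fix $p_0\in M$. Apply Lemma~\ref{l:peak} with $2s\ge n-1$, taking $s=1$ if $n\le3$. By concavity, $f_p+\varepsilon\in\cF_+$ for $\varepsilon>0$. Shrink $U$ and identify it with a bounded open subset of $\R^{n-1}$. For $\phi\in C_c^\infty(U)$ and $x\in M$ put
\[
I_\varepsilon\phi(x)=\frac1{c_\varepsilon}\int_U\frac{\phi(p)\,dp}{f_p(x)+\varepsilon},\qquad
c_\varepsilon=\int_{|\xi|\le1}\frac{d\xi}{|\xi|^{2s}+\varepsilon}.
\]
Then $\mu(I_\varepsilon\phi)\le0$ when $\phi\ge0$. Also $c_\varepsilon\to\infty$ as $\varepsilon\to0$, because $2s\ge n-1$.

The family $I_\varepsilon\phi$, $0<\varepsilon\le1$, is bounded in $C^\infty(M)$. Away from the support of $\phi$ this is clear. For $x\in U$, substitute $p=x+\xi$. The function $f_{x+\xi}(x)$ is $O(|\xi|^{2s})$ for every $x$, and hence so are all its derivatives in $x$. By \eqref{e:peak}, each $x$-derivative of the integrand is then $O\big((|\xi|^{2s}+\varepsilon)^{-1}\big)$, locally uniformly in $x$. This gives the bound.

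Fix $0\le\psi\in C_c^\infty(U)$ equal to $1$ on an open neighborhood $U'$ of $p_0$. Along a sequence $\varepsilon\to0$, we have $I_\varepsilon\psi\to\rho$ in $C^\infty(M)$. The upper bound in \eqref{e:peak} gives $\rho>0$ on $U'$.

Let $0\le\phi\in C_c^\infty(U')$. Since $c_\varepsilon\to\infty$, the kernel concentrates at $p=x$, so $I_\varepsilon\phi=I_\varepsilon(\phi\psi)\to\phi\rho$ pointwise. By boundedness the convergence holds in $C^\infty(M)$, and $\mu(\phi\rho)\le0$. Thus $-\mu$ is a nonnegative distribution near every point. It is therefore a nonnegative measure, and its total mass is zero.
\end{proof}

\section{Exact SDD representations of smooth spectrahedra}\label{s4}

Consider a connected graph with positive conductances $c_e$ on its edges and two terminals $0$ and $1$. Let $\mathcal L$ be its Laplacian with row and column $0$ deleted. Then $\mathcal L\succ0$, and the \emph{effective resistance} between the terminals is $R_{\rm eff}=e_1^T\mathcal L^{-1}e_1$. In particular,
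\begin{equation}\label{e:res}
R_{\rm eff}\le1\iff\mathcal L-e_1e_1^T\succeq0 .
\end{equation}

\begin{theorem}[\textbf{Representation Theorem}]\label{t:main}
For a convex body $K\subset\R^n$, $n\ge2$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $K$ is a smooth spectrahedron.
\item[(b)] There is a pencil $A:\R^n\to S^q$ such that
\[
K=\{x:A(x)\succeq0\}=\{x:A(x)\in S^q_{sdd}\},
\]
and $A(x)$ is an irreducible M-matrix for $x\in K$ and strictly SDD for $x\in\inte K$.
\end{itemize}
If $n\le3$, they are also equivalent to:
\begin{itemize}
\item[(c)] There is a connected graph with two terminals and affine conductances $c_e$ such that
\[
K=\{x: c_e(x)>0\text{ for all }e,\ R_{\rm eff}(x)\le1\}.
\]
\end{itemize}
\end{theorem}

The main step is an exact identity $f_0=\sum_j1/f_j$ on $M$ between finitely many admissible functions. We obtain it by separation in a space of kernels, in the spirit of Agler \cite{Ag}. The original pencil forces every separating functional to be a distribution, and Proposition~\ref{p:pos} then forces it to vanish.

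Through Proposition~\ref{p:id}, $K$ is a smooth spectrahedron, and $L,d,v,P,h,\chi$ are as in Lemma~\ref{l:geo}.

\subsection{An order unit}
Let $\cA$ be the ring of functions on $M$ that are quotients of real polynomials with denominator nowhere zero on $M$. A form of even degree in $v$ is a polynomial in $P$, so it belongs to $\cA$. Conversely, by Lemma~\ref{l:geo}(ii) and $v\cdot v=1$, every $w\in\cA$ equals $r(v)/q(v)$ for real forms $r,q$ of the same positive even degree, with $q(v)$ nowhere zero.

We regard $\cE=\cA\otimes\cA$ as a ring of functions of $(x,y)\in M\times M$. Let $\cS_0$ be the cone of finite sums of kernels $w\otimes w$, and $\cS\supset\cS_0$ the cone of finite sums of kernels
\[
(\ell w\otimes w)(x,y)=\ell(x)w(x)w(y),\qquad \ell\in\cP,\ w\in\cA .
\]
Write $F\le G$ if $G-F\in\cS$. Since $\cS_0\cS\subset\cS$, such inequalities may be multiplied by elements of $\cS_0$.

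The cone $\cS$ spans $\cE$. Indeed, by polarization its span contains $G$ and $x_iG$ for all symmetric $G\in\cE$. An antisymmetric $F\in\cE$ vanishes on the diagonal. So it lies in the ideal generated by the $w(x)-w(y)$, which is generated by the $x_i-y_i$. After antisymmetrizing we get symmetric $G_i$ with
\begin{equation}\label{e:anti}
F=\sum_i(x_i-y_i)G_i=\sum_i2x_iG_i-\sum_i(x_i+y_i)G_i .
\end{equation}

Put $\kappa(x,y)=(v(x)\cdot v(y))^2$, so that $\kappa=\sum_{i,j}P_{ij}\otimes P_{ij}\in\cS_0$. The following lemma is a form of the multiplier argument of Quillen \cite{Qu}, proved with Berezin's integral operators \cite{Ber}. Hermitian multipliers also play a central role in \cite{KN}.

\begin{lemma}\label{l:ber}
Let $\Psi_a(\zeta,\eta)$ be a real polynomial that is affine in $a\in\R^n$, symmetric in $\zeta,\eta\in\C^d$, and homogeneous of degree $2k$ in each of them. Suppose that $\Psi_a(\zeta,\bar\zeta)\ge0$ for all $a\in K$ and $\zeta\in\C^d$. Put $\Psi^\flat(x,y)=\Psi_x(v(x),v(y))$. Then, with $C$ independent of $N$,
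\[
\kappa^N\Psi^\flat+\frac CN\,\kappa^{N+k}\in\cS\qquad(N\ge1).
\]
\end{lemma}
\begin{proof}
Let $dz$ be the uniform probability measure on the unit sphere of $\C^d$, and $\nu_m=\binom{m+d-1}m$. We have the reproducing formula
\begin{equation}\label{e:rep}
(\zeta\cdot\eta)^m=\nu_m\int(\zeta\cdot\bar z)^m(\eta\cdot z)^m\,dz .
\end{equation}
Let $|\alpha|=|\beta|=2k$ and $m=2N+2k$. Applying $\partial_\zeta^\beta\partial_\eta^\alpha$ to this formula with exponent $m+2k$ gives
\[
\nu_m\int z^\alpha\bar z^\beta(\zeta\cdot\bar z)^m(\eta\cdot z)^m\,dz
=\frac{(m+d-1)!}{(m+2k+d-1)!}\,\partial_\zeta^\beta\big(\zeta^\alpha(\zeta\cdot\eta)^m\big).
\]
By the Leibniz rule, the right side is $(\zeta\cdot\eta)^{2N}(\zeta^\alpha\eta^\beta+O(1/N))$, where the error is a form of bidegree $(2k,2k)$. Hence
\[
\nu_m\int\Big(\Psi_a(z,\bar z)+\frac1N\Big)(\zeta\cdot\bar z)^m(\eta\cdot z)^m\,dz
=(\zeta\cdot\eta)^{2N}(\Psi+\Xi_N)_a(\zeta,\eta).
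\]
Here $\Xi_N$ is real and symmetric, has the same degrees as $\Psi$, and has coefficients $O(1/N)$.

Substitute $a=x$, $\zeta=v(x)$, $\eta=v(y)$ and take real parts. The integrand becomes $\ell(x)\re(w\otimes\bar w)$, with $\ell\in\cP$ and $w=(v\cdot\bar z)^m$. It lies in $\cS$, and in a finite-dimensional subspace independent of $z$. In finite dimension, an average of points of a convex set belongs to that set. So $\kappa^N(\Psi^\flat+\Xi_N^\flat)\in\cS$.

It remains to bound $\Xi_N^\flat$. The Gram matrix of $(\zeta\cdot\eta)^{2k}$ in the monomial basis is positive definite. Hence $\pm\ell r\otimes r\le C\,r\otimes r\le C\kappa^k$ for each affine $\ell$ and each real form $r$ of degree $2k$ in $v$. Expanding $\Xi_N$ in a fixed basis of such products gives $\Xi_N^\flat\le(C/N)\kappa^k$, and we multiply by $\kappa^N$.
\end{proof}

\begin{lemma}\label{l:unit}
There are $N_0\ge1$ and $C$ such that
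\begin{equation}\label{e:grow}
\kappa^{N+1}\le(1+C/N)\,\kappa^N\qquad(N\ge N_0).
\end{equation}
Put $\bu=\kappa^{N_0}$. Then $1\le C\bu$, and for each $w\in\cA$ there is $C_w$ with $(w\otimes w)\bu\le C_w\bu$. Moreover, $\bu$ is an order unit: for each $F\in\cE$ there is $C_F$ with $F\le C_F\bu$.
\end{lemma}
\begin{proof}
The second smallest eigenvalue of $L$ has a positive lower bound $\gamma$ on $K$. Let $a\in K$, and let $\zeta\in\C^d$ be a unit vector. Denote by $\sigma$ the squared norm of the component of $\zeta$ orthogonal to a real lowest eigenvector of $L(a)$. Then $|\zeta\cdot\zeta|\ge1-2\sigma$, and so
\[
\zeta^TL(a)\bar\zeta\ge\gamma\sigma\ge\tfrac\gamma4\big(1-|\zeta\cdot\zeta|^2\big).
\]
Thus Lemma~\ref{l:ber} applies to
\[
\Psi_a=(\zeta^TL(a)\eta)(\zeta\cdot\eta)-\tfrac\gamma4\big((\zeta\cdot\eta)^2-(\zeta\cdot\zeta)(\eta\cdot\eta)\big).
\]
Since $L(x)v(x)=0$, we have $\Psi^\flat=\frac\gamma4(1-\kappa)$. Hence $(\frac\gamma4-\frac CN)\kappa^{N+1}\le\frac\gamma4\kappa^N$, which gives \eqref{e:grow}.

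From $\tr P=1$ and the Cauchy--Schwarz inequality we get $1\le d\kappa$. So $1\le C\bu$, and any two powers $\kappa^N$ with $N\ge N_0$ are bounded by multiples of each other.

Now write $w=r(v)/q(v)$ with forms of degree $2k$. For $a\in K$ and a unit vector $\zeta$, the number $\zeta^TL(a)\bar\zeta$ vanishes only if $a\in M$ and $\zeta\in\C v(a)$, and then $q(\zeta)\ne0$. By compactness, Lemma~\ref{l:ber} applies to
\[
\Psi_a=(\zeta^TL(a)\eta)(\zeta\cdot\eta)^{2k-1}+q(\zeta)q(\eta)-c(\zeta\cdot\eta)^{2k}
\]
for small $c>0$. It gives $(c-C/N)\kappa^{N+k}\le(q\otimes q)\kappa^N$. One large value of $N$ yields $\bu\le C(q\otimes q)\bu$. Multiplying by $w\otimes w$, we obtain
\[
(w\otimes w)\bu\le C(r\otimes r)\bu\le C\kappa^k\bu\le C\bu .
\]
Finally, $\pm\ell w\otimes w\le C\,w\otimes w\le C(w\otimes w)\bu\le C\bu$, and these kernels span $\cE$.
\end{proof}

\subsection{Regularity of positive functionals}
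The rate $1/N$ in \eqref{e:grow} gives polynomial growth. We convert it into a smooth functional calculus, as in the theory of generalized scalar operators \cite{CF}.

\begin{proposition}\label{p:reg}
Every linear functional $\lambda:\cE\to\R$ that is nonnegative on $\cS$ is the restriction of a distribution on $M\times M$.
\end{proposition}
\begin{proof}
\emph{Step 1: polynomial growth.}
The quadratic form $\|w\|^2=\lambda((w\otimes w)\bu)$ on $\cA$ is nonnegative. Let $\mathcal H$ be the complexification of the associated Hilbert space, so that $\|w\|^2=\lambda(\re(w\otimes\bar w)\bu)$ for complex $w$. By Lemma~\ref{l:unit}, $\|ww'\|^2\le C_w\|w'\|^2$. Hence multiplication defines a unital algebra homomorphism $\pi$ from $\cA\otimes\C$ to the bounded operators on $\mathcal H$.

Let $r$ be a complex form of degree $2N$ with $|r|\le1$ on the unit sphere of $\C^d$. By \eqref{e:rep}, $\nu_{2N}\kappa^N=\sum_jr_j(v)\otimes\overline{r_j(v)}$ for any $L^2(dz)$-orthonormal basis $(r_j)$ of the forms of degree $2N$. Take $r_1$ proportional to $r$. Iterating \eqref{e:grow} gives $\kappa^N\bu\le CN^C\bu$. Together these facts show that
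\begin{equation}\label{e:poly}
\|\pi(r(v))\|\le CN^C .
\end{equation}

For $H\in S^d$ put $T_H=\pi(v^THv)$, so that $\|T_H\|\le C\|H\|$. Let $N$ be the integer part of a large constant times $1+\|H\|^2$, and let
\[
r(\zeta)=\big(\zeta^T(I+iH/N)\zeta\big)^N .
\]
On the unit sphere $|r|\le(1+\|H\|^2/N^2)^{N/2}\le C$. Also $\pi(r(v))=(I+iT_H/N)^N$, whence
\[
e^{iT_H}=\pi(r(v))\exp\big(iT_H-N\log(I+iT_H/N)\big).
\]
The last exponent has norm at most $\|T_H\|^2/N\le C$. So \eqref{e:poly} gives $\|e^{iT_H}\|\le C(1+\|H\|)^C$.

\emph{Step 2: a smooth functional calculus.}
The operators $T_H$ commute. For complex $H$ the last bound therefore holds with an extra factor $e^{C\|\operatorname{Im}H\|}$. By the Paley--Wiener--Schwartz theorem, there is a compactly supported operator-valued distribution $\Theta$ on $S^d$ whose value on $Q\mapsto e^{i\tr(HQ)}$ is $e^{iT_H}$. Let $k$ be its order. Differentiating at $H=0$ gives $\Theta(\phi)=\pi(\phi\circ P)$ for polynomials $\phi$. By density, $\Theta$ is multiplicative on $C^\infty(S^d)$.

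We claim that $\Theta$ is supported in $P(M)$. Let $Q_0\notin P(M)$ and $q(Q)=\tr\big((Q-Q_0)^2\big)$. Then $q\circ P$ is a unit of $\cA$, so $\Theta(q)$ is invertible. If $\phi$ is supported in $\{q<\delta\}$, then
\[
\|\Theta(\phi)\|\le\|\Theta(q)^{-1}\|^j\,\|\Theta(q^j\phi)\|\le C\|\Theta(q)^{-1}\|^jj^k\delta^{j-k}.
\]
For small $\delta$ this tends to zero as $j\to\infty$, which proves the claim.

Thus $\Theta$ acts multiplicatively on germs of smooth functions along $P(M)$. If $w$ is a rational function without poles on $M$, clearing denominators shows that $\pi(w)=\Theta(w\circ\chi)$. Also $\|w\|\le\|\pi(w)\|\,\|1\|$ and $w\otimes w\le C(w\otimes w)\bu$. For each neighborhood $U$ of $M$ in $\R^n$ and each affine $\ell$ we conclude that
\begin{equation}\label{e:cont}
|\lambda(\ell w\otimes w)|\le C\|w\|^2\le C_{\ell,U}\,\|w\|_{C^k(U)}^2 .
\end{equation}

\emph{Step 3: passing to $M\times M$.}
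By \eqref{e:cont}, polarization and the kernel theorem, the functional $G\mapsto\lambda(\ell(x)G)$ on symmetric polynomials is given by a distribution on $\R^{2n}$ supported in $M\times M$. For a smooth antisymmetric $F$ on $\R^{2n}$, formula \eqref{e:anti} holds with the symmetric functions
\[
G_i(x,y)=\frac12\int_0^1(\partial_{x_i}F-\partial_{y_i}F)\big(y+t(x-y),\,x+t(y-x)\big)\,dt .
\]
They depend continuously on $F$ and are polynomials if $F$ is. By convexity of $K$, they vanish near $K\times K$ if $F$ does. So $\lambda$ agrees on all polynomials with a distribution $\tilde\lambda$ supported in $K\times K$.

By density of polynomials, $h(x)\tilde\lambda=h(y)\tilde\lambda=0$. Now $h>0$ on $\inte K$ and $\nabla h\ne0$ on $M$. Hence $\tilde\lambda$ annihilates all smooth functions that vanish on $M\times M$, so it is a distribution on $M\times M$.

Finally, any $w\in\cA$ can be approximated by polynomials, with all derivatives, on a neighborhood of $M$. By \eqref{e:cont}, $\lambda(\ell w\otimes w)=\tilde\lambda(\ell w\otimes w)$. These kernels span $\cE$.
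\end{proof}

\subsection{Constructing the pencil}

\begin{proposition}\label{p:id}
There are a strictly concave $f_0\in\cF$ and $f_1,\dots,f_J\in\cF_+$ such that
\[
f_0=\sum_{j=1}^J\frac1{f_j}\quad\text{on }M .
\]
If $n\le3$, one can take $J=0$.
\end{proposition}
\begin{proof}
Let $\mathcal G\subset\cE$ consist of the kernels $g\otimes1$ with
\[
g=a+t|x|^2+\sum_{j=1}^J\frac1{f_j},\qquad a\in\R,\ t>0,\ J\ge0,\ f_j\in\cF_+ .
\]
This set is convex and invariant under positive scaling. We claim that it meets $\cS$.

Suppose not. By Lemma~\ref{l:unit}, $\bu$ is an algebraic interior point of $\cS$. So the Hahn--Banach theorem gives a linear functional $\lambda\ne0$ that is nonnegative on $\cS$ and nonpositive on $\mathcal G$. By Proposition~\ref{p:reg}, $\mu(w)=\lambda(w\otimes1)$ extends to a distribution on $M$. It satisfies $\mu(1)=0$ and $\mu(1/f)\le0$ for $f\in\cF_+$. By Proposition~\ref{p:pos}, $\mu=0$.

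If $\lambda(w\otimes w)=0$, then $\lambda(\ell w\otimes w)=0$ for $\ell\in\cP$, since $0\le\ell w\otimes w\le C\,w\otimes w$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{e:cs}
\lambda(\ell w\otimes w')+\lambda(\ell w'\otimes w)=0\qquad(w'\in\cA)
\end{equation}
for $\ell\in\cP$, and by linearity for every affine $\ell$. Let $\mathcal N$ be the space of $w$ with $\lambda(w\otimes\cA)=0$ and $\lambda(\cA\otimes w)=0$. By \eqref{e:cs} with $\ell=1$, either condition implies the other. Thus $\mu=0$ gives $1\in\mathcal N$, and \eqref{e:cs} shows that $w\in\mathcal N$ implies $\ell w\in\mathcal N$. So $\mathcal N$ contains all polynomials. Since $\lambda$ is a distribution, $\lambda=0$. This contradiction proves the claim.

We therefore have $g(x)=\sum_k\ell_k(x)w_k(x)w_k(y)$ on $M\times M$, with $g$ as above and $\ell_k\in\cP$. Let $1,u_1,\dots,u_r$ be a basis of the span of $1$ and the $w_k$. Write $w_k=a_k+\gamma_k\cdot u$, so that the $\gamma_k$ span $\R^r$, and put
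\[
\ell=\sum_ka_k^2\ell_k,\qquad b=\sum_ka_k\ell_k\gamma_k,\qquad B=\sum_k\ell_k\gamma_k\gamma_k^T .
\]
Comparing the coefficients of $1,u_1(y),\dots,u_r(y)$ gives $g=\ell+b\cdot u$ and $b+Bu=0$ on $M$. So $g$ agrees on $M$ with the admissible function $f=\ell-b^TB^{-1}b$, which is just $\ell$ if $r=0$. Take $f_0=f-a-t|x|^2$.

If $n\le3$, then each $f_j$ is affine, so $-1/f_j\in\cF$ can be absorbed into $f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a)$\Rightarrow$(b). Take $f_0,\dots,f_J$ from Proposition~\ref{p:id}, and form the block diagonal pencil $A_{f_0}\oplus\dots\oplus A_{f_J}$ from Proposition~\ref{p:net}. Let $A$ be obtained by placing entries $-1$, symmetrically, between the first index of $A_{f_0}$ and the first index of each other block. Then $A$ is an irreducible Z-matrix on $K$.

Deleting the first row and column of $A$ leaves a matrix that is positive definite on $K$, because $f_j>0$ for $j\ge1$. Its Schur complement in $A$ is
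\[
f_0-\sum_{j=1}^J1/f_j .
\]
This function is strictly concave and vanishes on $M$, so it is positive on $\inte K$. Hence $A$ is positive definite on $\inte K$ and singular on $M$. Lemmas~\ref{l:bd} and~\ref{l:PF} give (b).

(b)$\Rightarrow$(a). On $M$ the matrix $A(x)$ is singular, and its corank is one by Lemma~\ref{l:PF}.

(a)$\Rightarrow$(c) for $n\le3$. Here we may take $A=A_{f_0}$. In the notation of Proposition~\ref{p:net}, let $D=\diag(1,t\omega)$. The rows of $DAD$ after the first have sums $t\omega_i(t\delta\omega_i-\beta_i)$, which are positive on $K$ for large $t$. For large $\rho$, the pencil $\mathcal L=\rho^{-1}DAD+e_1e_1^T$ then has positive row sums and negative off-diagonal entries on $K$. It is the reduced Laplacian of a complete graph, with conductances $c_{ij}=-\mathcal L_{ij}$ and $c_{i0}=\sum_j\mathcal L_{ij}$ in $\cP$. Now (c) follows from \eqref{e:res}.

(c)$\Rightarrow$(a). Put $A=\mathcal L-e_1e_1^T$. By \eqref{e:res}, the compact set $K$ is relatively open in the convex set $\{A\succeq0\}$, so the two coincide. On $M$ the matrix $A$ is singular and differs from a positive definite matrix by a matrix of rank one. Its corank is therefore one.
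\end{proof}

\subsection{A nonsmooth example}
Being a spectrahedron and being SOCP representable do not together make a set an SDD slice. The obstruction is the following.

\begin{proposition}\label{p:obs}
If a convex body is an SDD slice, then its normal cone is polyhedral at all boundary points outside a finite union of hyperplanes.
\end{proposition}
\begin{proof}
Let $K=\{x:A(x)\in S^q_{sdd}\}$. Exclude the zero sets of those off-diagonal entries that do not vanish identically, and let $p$ be a remaining boundary point. By Lemma~\ref{l:PF}, $A(x)$ is SDD exactly when it becomes positive semidefinite on replacing each off-diagonal entry $a_{ij}$ by $-|a_{ij}|$.

Near $p$ the resulting matrix is affine in $x$, and is a direct sum of irreducible Z-matrices. Their least eigenvalues $\lambda_j$ are simple, hence analytic and concave, and locally $K=\{\lambda_j\ge0\text{ for all }j\}$. Discard those $\lambda_j$ that vanish identically near $p$. By concavity and analyticity, the others are positive at nearby interior points of $K$. So the Slater condition holds, and the normal cone at $p$ is generated by finitely many vectors $-\nabla\lambda_j(p)$.
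\end{proof}

\begin{example}\label{ex:non}
On $\R^4$ let $q_1=x_3-x_1^2$, $q_2=x_4-x_2^2$ and
\[
f=|x|^2+\sqrt{q_1^2+q_2^2}=\max_{|y|\le1}\big\{|x|^2+y_1q_1+y_2q_2\big\},\qquad K=\{f\le1\}.
\]
Each function in braces is a separable convex quadratic. So $f$ is first-order SDSOS-convex semi-algebraic in the sense of \cite{YJL}. These functions are nondecreasing in each $x_i^2$, so $K$ has the SOCP representation
\[
x_i^2\le s_i\quad(1\le i\le4),\qquad \sum_is_i+\big|(x_3-s_1,\,x_4-s_2)\big|\le1 .
\]
It is also a spectrahedron. Indeed, $f\le1$ is equivalent to
\[
(1-|x|^2)I+\begin{pmatrix}q_1&q_2\\q_2&-q_1\end{pmatrix}\succeq0 .
\]
The left side is a pencil minus $\sum_ix_i^2C_i$ with constant matrices $C_i\succeq0$, and a Schur complement makes the inequality linear.

Consider the curve in $\partial K$ given by $q_1=q_2=0$ and $|x|=1$. On it the vectors $x,\nabla q_1,\nabla q_2$ are independent, because $(x_1,x_2,2x_3,2x_4)$ is orthogonal to the last two but not to the first. The normal cone is generated by $\{2x+y_1\nabla q_1+y_2\nabla q_2:|y|\le1\}$, so it is not polyhedral. The curve projects bijectively onto the plane quartic $x_1^4+x_2^4+x_1^2+x_2^2=1$. This quartic is smooth in the complex projective plane, hence irreducible. By B\'ezout's theorem the curve meets each hyperplane in finitely many points. By Proposition~\ref{p:obs}, $K$ is not an SDD slice.
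\end{example}

\section{Applications to hyperbolic and robust optimization}\label{s5}

\begin{corollary}\label{c:hyp}
The hyperbolicity cone of every strictly hyperbolic polynomial equals $\{x:A(x)\in S^q_{sdd}\}$ for a linear pencil $A$ that is an M-matrix at every point of the cone.
\end{corollary}
\begin{proof}
Factors inherit strict hyperbolicity, and the cone of a product is the intersection of the cones of the factors. Using direct sums, we may assume that the polynomial is irreducible. If it is linear, a $1\times1$ pencil suffices. Otherwise it has at least three variables, and Proposition~\ref{p:KN} applies.

Let $K$ be a compact base of the cone. Writing the Hermitian pencil as a real pencil of twice the size gives corank two on all of $\partial K$. So $K$ is a smooth spectrahedron. Homogenize the pencil from Theorem~\ref{t:main}(b). The result is an M-matrix on the cone, positive definite inside it and singular on its boundary. Lemmas~\ref{l:bd} and~\ref{l:PF} finish the proof.
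\end{proof}

We now return to robust optimization. The restricted spectrahedron uncertainty sets of \cite{Chieu} have the form
\[
\mathcal U=\{u\in K:u_1,\dots,u_t\ge0\},
\]
where $K\subset\R^s$ is a spectrahedron. In \cite[Section~5]{YJL}, $K$ is required to be an SDD slice, and the recovery of solutions also assumes a point at which the pencil is strictly SDD. For smooth $K$, both requirements can be met.

\begin{corollary}\label{c:rob}
Let $K$ be a smooth spectrahedron with an interior point $\hat u$ whose first $t$ coordinates are positive. There is a pencil $\tilde A(u)=\tilde A_0+\sum_ju_j\tilde A_j$, strictly SDD at $\hat u$, such that $\mathcal U=\{u:\tilde A(u)\in S^q_{sdd}\}$. For arbitrary real functions $g_0,\dots,g_s$, the robust constraint
\[
g_0(x)+\sum_{j=1}^su_jg_j(x)\le0\qquad\text{for all }u\in\mathcal U
\]
holds if and only if there is $Z\in S^q$, with positive semidefinite $2\times2$ principal submatrices, such that
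\[
g_0(x)+\tr(\tilde A_0Z)\le0,\qquad g_j(x)+\tr(\tilde A_jZ)=0\quad(1\le j\le s).
\]
\end{corollary}
\begin{proof}
Take $\tilde A(u)=\diag(u_1,\dots,u_t)\oplus A(u)$, with $A$ from Theorem~\ref{t:main}(b). A strictly SDD matrix is interior to $S^q_{sdd}$. So maximizing a linear function over the compact set $\mathcal U$ is a strictly feasible conic program with finite value. Its dual has the same value and attains it, which is the stated condition.
\end{proof}

\begin{remark}
Some SOCP description of $\mathcal U$, with auxiliary variables, already follows from \cite{Sch}. Corollary~\ref{c:rob} shows that $\mathcal U$ is itself an SDD-restricted spectrahedron uncertainty set as defined in \cite{YJL}.
\end{remark}

\section{Conclusions}\label{s6}

Every smooth spectrahedron, and the cone of every strictly hyperbolic polynomial, is a slice of the SDD cone. For nonsmooth spectrahedra this can fail even when an SOCP representation exists.

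The proof uses separation and gives no bound on the size of the new pencil, so it makes no claim about running times. We have also not decided whether statement (c) of Theorem~\ref{t:main} holds for $n\ge4$, or whether every plane spectrahedron with corners is an SDD slice.

\end{document}
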